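# Tight Complexity of Momentum Trust-Region Methods with a Small Radius Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the momentum trust-region method of Saavedra and Dalmau, as implemented, a cap $\Delta$ on the radius limits how quickly the iterates gain speed, but not the speed itself. We determine how much deterministic methods of this kind can gain on functions with an $L$-Lipschitz gradient, in unrestricted dimension and for small tolerances $\epsilon$. For non-convex functions with initial gap $\delta$ and $\Delta\lesssim\epsilon/L$, finding an $\epsilon$-stationary point takes $\Theta(\delta L^{1/2}\epsilon^{-3/2}\Delta^{-1/2})$ iterations. For convex functions whose initial level set has radius $R$, let $\kappa=LR^2/\epsilon$ and $\Delta\le R/\kappa^2$. Reaching error $\epsilon$ then takes $\Theta(\kappa^{1/5}\sqrt{R/\Delta})$ iterations if the Armijo and ratio tests are enforced and the models may be chosen freely. Without the tests it takes $\kappa^{1/8}\sqrt{R/\Delta}$ iterations, up to a factor $O(\log^3\kappa)$.

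## 1 Introduction

We study the minimization of a function $f:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz. Trust-region methods for this problem usually keep their radius below a cap $\Delta$. Covering a distance $R$ then takes at least $R/\Delta$ iterations, however accurate the models are.

Saavedra and Dalmau [12] combine trust regions with the momentum of Polyak [11] and Nesterov [9]. Starting from $v_0=0$, their accepted iterations have the form

$$\tilde x_{k+1}=x_k+\beta_kv_k,\qquad x_{k+1}=\tilde x_{k+1}+s_k,\qquad v_{k+1}=\beta_kv_k+s_k, \tag{1}$$

where $s_k$ is a trust-region step taken from $\tilde x_{k+1}$. In the implementation they describe, the radius is capped and $\beta_k$ is found by backtracking from unit length. Now $N$ iterations can cover a distance $\Delta N(N+1)/2$.

Their Table 1 hints at this effect. On PFIT4LS with exact Hessians, momentum reduces the iteration count from $59315$ to $345$, and $1+2+\dots+344=59340$. The radii are not reported, so this is only suggestive. It does raise a question: *how much can momentum gain against a radius cap in the worst case, and do the descent tests reduce that gain?*

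The analysis in [12] gives no rate, and the complexity theory we know of does not answer the question. Carmon et al. [2] minimize a convex function with $\tilde O((R/\Delta)^{2/3})$ minimizations over balls of radius $\Delta$, and prove a matching lower bound. Their balls may be placed anywhere, as may the queries in the classical lower bounds [1, 8]. Path-length bounds [3] measure movement linearly, which corresponds to a limit on speed. The best convex bound we can extract from existing methods comes from steering (1) through the query points of Nesterov's method. With $\kappa=LR^2/\epsilon$, there are $O(\sqrt\kappa)$ such points and the $i$-th gap is $O(R/i)$. For small $\Delta$ this gives $O(\kappa^{1/4}\sqrt{R/\Delta})$ iterations.

Our contributions, for deterministic methods in unrestricted dimension, are:

- a tight bound $\Theta(\delta L^{1/2}\epsilon^{-3/2}\Delta^{-1/2})$ for non-convex functions when $\Delta\lesssim\epsilon/L$, attained by adding an angle test to the method of [12];
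- a tight bound $\Theta(\kappa^{1/5}\sqrt{R/\Delta})$ for convex functions when $\Delta\le R/\kappa^2$ and the Armijo and ratio tests are enforced; and
- the exponent $1/8$ in place of $1/5$, tight up to logarithms, when the tests are dropped.

Section 2 defines the class of methods and three algorithms. Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 2 The Algorithms

A *capped method* is a deterministic rule for running (1) with

$$-\tfrac45\le\beta_k\le1,\qquad \|s_k\|\le\Delta. \tag{2}$$

Let $\mathcal R_k$ be the set of all points $x_{k+1}$ allowed by (2). To choose $\beta_k$ and $s_k$, the method may use the problem constants and complete knowledge of $f$ on $\mathcal R_0\cup\dots\cup\mathcal R_k$. This covers derivatives, line searches and rejected trial steps, none of which is counted as an iteration.

The implementation in [12, Section 4] obeys (2). It reverses $v_k$ when $v_k$ points uphill and backtracks by the factor $4/5$. The value $\beta_k=-1$ is always refused, because it leads back to $x_{k-1}$. The pseudocode in [12] also ties the momentum displacement to the radius. We omit that restriction, since $\|\beta_kv_k\|\le\Delta$ would limit every move to $2\Delta$.

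Write $g_k=\nabla f(x_k)$ and $\tilde g_k=\nabla f(\tilde x_{k+1})$, and let

$$m_k(s)=f(\tilde x_{k+1})+\tilde g_k^\top s+\tfrac12s^\top B_ks,\qquad \tilde\rho_k=\frac{f(\tilde x_{k+1})-f(x_{k+1})}{m_k(0)-m_k(s_k)}.$$

Fix $w\in(0,\frac12]$ and $0<r_0\le r_1<\frac12$. A capped method is *safeguarded* if every iteration passes the two tests of [12]. The first is the Armijo test

$$f(\tilde x_{k+1})\le f(x_k)+w\beta_kg_k^\top v_k\le f(x_k). \tag{3}$$

The second is the ratio test: $m_k(s_k)<m_k(0)$ and $\tilde\rho_k>r_0$ for some positive definite $B_k$. A safeguarded method is *monotone*, meaning that $f(x_{k+1})\le f(x_k)$ for all $k$.

Any capped method can travel from its current point $x$ to a point $y\ne x$. Put $t=\lceil\sqrt{2\|y-x\|/\Delta}\rceil$ and apply the step $2(y-x)/(t(t+1))$ for $t$ iterations, with $\beta=0$ in the first and $\beta=1$ afterwards. We call this a *leg*. It costs at most $1+\sqrt{2\|y-x\|/\Delta}$ iterations.

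The first algorithm enforces the angle condition that [12] takes as its Assumption 6. It does so by a restart, in the spirit of [10]. The constant $c_1$ comes from Assumption 3 below.

**Algorithm 1** Momentum trust region with an angle test.

Start with radius $\Delta_0=\Delta$. At iteration $k$:

1. If $v_k=0$ or $-g_k^\top v_k<\frac{c_1}4\|g_k\|\|v_k\|$, set $\beta_k=0$. Otherwise take the first of $1,\frac45,(\frac45)^2,\dots$ that satisfies (3).
2. Approximately minimize $m_k$ over $\|s\|\le\Delta_k$, and accept the step if $\tilde\rho_k>r_0$.
3. Reduce the radius only if $\tilde\rho_k<r_1$, and never raise it above $\Delta$.

The second algorithm is for convex functions. It follows a damped heavy-ball trajectory [11], but stores the direction $d$ separately from the speed factor $\tau$. When it has to stop, it loses its speed and keeps its direction.

**Algorithm 2** Safeguarded method for convex functions.

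For $q=1,2,4,\dots$, up to and including the first $q\ge5\kappa$, run one *phase*. Set $d=0$, $\tau=0$ and

$$\gamma=\frac{LR}q,\quad T=\frac{q^{4/5}}L,\quad G=20\gamma q^{1/5},\quad \alpha=\frac{\gamma^2}{32G^2},\quad \bar\tau=10^{-8}\,T\sqrt{\Delta/R}.$$

With $g=\nabla f(x)$ at the current point $x$, repeat the following until $M=\lceil136/\alpha\rceil$ stops have occurred.

- **(A)** If $\|g\|>G$, take a leg to $x-g/(2L)$ and set $\tau\leftarrow0$. This is a stop.
- **(B)** Otherwise, if $g^\top d>-\gamma^2/4$, set $d\leftarrow d-\alpha(g+d)$ and $\tau\leftarrow0$. This is also a stop.
- **(C)** Otherwise, let $\tau_+=\min\{\tau+\Delta/(12\gamma),\bar\tau\}$, $\beta=1-\tau_+/T$ and
$$\tilde x=x+\beta\tau d,\qquad s=\beta(\tau_+-\tau)d-\tau_+^2g/T.$$
Set $x\leftarrow\tilde x+s$, $d\leftarrow\beta d-\tau_+g/T$ and $\tau\leftarrow\tau_+$.

After (C), the last displacement equals $\tau d$. Thus (C) is an iteration of (1), with $\beta_k=\beta$ if $\tau>0$ and $\beta_k=0$ if $\tau=0$.

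The third algorithm gives up descent and moves only by legs. It nests a level method of Lan's type [6] inside itself, using Haugazeau's projection [5]. Running an inner solver inside an accelerated scheme goes back to [7]. Here the nesting has depth about $\log\log\kappa$, and its purpose is to make almost all legs very short. Define

$$H(y,z)=\{u:(y-z)^\top(u-z)\le0\}.$$

**Algorithm 3** Nested level procedure $P_K(y,\ell)$, for $K\ge2$.

The procedure starts at $y$, returns a pair $(a,z)$, and leaves the iterate at $a$.

If $K=2$, let $z=y$ when $f(y)\le\ell$, and $z=y-(f(y)-\ell)\nabla f(y)/\|\nabla f(y)\|^2$ otherwise. Take a leg to $z$ and return $(z,z)$.

If $K>2$, let $K'=\max\{2,\sqrt K\}$, $I=\lceil2K^{1/4}\rceil+4$ and $a_0=z_0=y$. For $i=1,\dots,I$, with $\theta_i=2/(i+1)$:

1. Take a leg to $y_i=(1-\theta_i)a_{i-1}+\theta_iz_{i-1}$.
2. Compute $(a_i,p_i)=P_{K'}(y_i,\ell_i)$, where $\ell_i=(1-\theta_i)f(a_{i-1})+\theta_i\ell$.
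3. Set $\hat z_i=z_{i-1}+(p_i-y_i)/\theta_i$.
4. Let $z_i$ be the projection of $y$ onto $H(y,z_{i-1})\cap H(z_{i-1},\hat z_i)$.

Return $(a_I,z_I)$.

## 3 Convergence analysis

Each theorem uses some of the following assumptions. All implied constants are absolute.

**Assumption 1:** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2:** The initial gap satisfies $f(x_0)-\inf f\le\delta$.

**Assumption 3:** Each $B_k$ is positive definite with $\|B_k\|\le L$, and for some $c_1\in(0,1)$,
$$m_k(0)-m_k(s_k)\ge c_1\|\tilde g_k\|\min\{\Delta_k,\|\tilde g_k\|/\|B_k\|\}.$$

**Assumption 4:** The function $f$ is convex, and $\{x:f(x)\le f(x_0)\}$ lies within distance $R$ of $x_0$. We write $x^*$ for a minimizer and $f^*=f(x^*)$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\epsilon^2\le L\delta$ and $\Delta\le c_1\epsilon/L$. Then Algorithm 1 reaches $\min\{\|g_k\|,\|\tilde g_k\|\}\le\epsilon$ within*
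$$O\!\left(\frac{\delta\sqrt L}{wc_1^2\,\epsilon^{3/2}\sqrt\Delta}\right)$$
*iterations, and rejects no step before then.*

*Proof.* Consider the iterations before this happens. When $\Delta_k=\Delta$,

$$-\tilde g_k^\top s_k\ge m_k(0)-m_k(s_k)\ge c_1\|\tilde g_k\|\Delta. \tag{4}$$

Since $f(\tilde x_{k+1}+s_k)\le m_k(s_k)+L\Delta^2/2$, we get $\tilde\rho_k\ge\frac12$. So every step is accepted and the radius stays at $\Delta$. Together with (3) and the angle test, this gives

$$f(x_k)-f(x_{k+1})\ge\tfrac14wc_1\epsilon\,(\|\beta_kv_k\|+\|s_k\|). \tag{5}$$

Let $J=\lceil\sqrt{\epsilon/(L\Delta)}\rceil$. We claim that over any $2J$ consecutive iterations, the length $\sum(\|\beta_kv_k\|+\|s_k\|)$ exceeds $c_1\epsilon/(10L)$.

Suppose not. Then every normalized negative gradient in this window is within $c_1/5$ of the first one, which we call $e$. By (4), $e^\top s_k\ge c_1\Delta/2$ throughout the window.

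When the angle test passes, (3) holds for all $\beta\ge0$ with $\beta\|v_k\|\le c_1\epsilon/(4L)$. Any backtracking would therefore leave $\|\beta_kv_k\|>c_1\epsilon/(5L)$, which is too long. Hence $\beta_k\in\{0,1\}$.

After an iteration with $\beta_k=0$, the momentum is a sum of steps from the window. Its cosine with the negative gradient is at least $c_1/2-c_1/5>c_1/4$, so no second restart occurs. Thus $\beta_k=1$ throughout one half of the window.

In that half, the angle test gives $e^\top v_k\ge0$, and $e^\top v_k$ grows by at least $c_1\Delta/2$ per iteration. The length is then at least $c_1\Delta J^2/4\ge c_1\epsilon/(4L)$, a contradiction.

By (5), every $2J$ iterations reduce $f$ by at least $wc_1^2\epsilon^2/(40L)$. Assumption 2 gives the bound. □

**Theorem 2.** *Let Assumptions 1 and 4 hold, with $\kappa\ge2$ and $\Delta\le R/\kappa^2$. Then Algorithm 2 is a safeguarded capped method, and it ends with $f-f^*\le\epsilon$ after $O(\kappa^{1/5}\sqrt{R/\Delta})$ iterations. Each of its steps exactly solves the trust-region sub-problem for some positive definite $B_k$.*

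*Proof.* Fix a phase. Since $q<10\kappa\le10\sqrt{R/\Delta}$, its parameters satisfy

$$T\gamma=Rq^{-1/5},\quad L\bar\tau\le10^{-7}q^{-1/5},\quad \frac GT\le20L\gamma,\quad \frac{G^2}T\le400L\gamma^2,\quad \frac{\bar\tau^2G}T\le\frac\Delta2. \tag{6}$$

*The potential.* Let $F(y)=\min_u\{f(u)+\|y-u\|^2/(8T)\}$, a Moreau envelope of $f$, and define

$$\psi(x,d)=\frac{f(x)-F(x-2Td)}T+\|d\|^2.$$

Let $u$ attain the minimum at $y=x-2Td$, and put $p=\nabla F(y)=\nabla f(u)$. Then $x-u=2T(d+2p)$ and $F(y)=f(u)+2T\|p\|^2$. With $E=[f(x)-f(u)-p^\top(x-u)]/T$, substitution and convexity give

$$\psi=E+\|d+p\|^2+\|p\|^2,\qquad 0\le E\le2(g-p)^\top(d+2p). \tag{7}$$

Because $F$ is convex and $\nabla f$ is Lipschitz, for all vectors $a,b$,

$$\psi(x+a,d+b)-\psi(x,d)\le\frac{(g-p)^\top a+\frac L2\|a\|^2}T+2(d+p)^\top b+\|b\|^2. \tag{8}$$

We also have the identity

$$2(d+p)^\top(g+d)=(g-p)^\top d+2\|d+p\|^2+(g-p)^\top(d+2p).$$

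Combining it with (7) and with $-p^\top d\ge\frac12\|p\|^2-\frac12\|d+p\|^2$ yields

$$2(d+p)^\top(g+d)\ge\max\{(g-p)^\top d,\ g^\top d+\psi/2\}. \tag{9}$$

Finally, for $x$ in the initial level set,

$$f(x)-f^*\le TE+p^\top(x-x^*)\le T\psi+2R\sqrt\psi. \tag{10}$$

Suppose the phase starts in that level set with $\psi\le16\gamma^2$. By (10), its initial gap is at most $24R\gamma$. We show by induction that $\psi\le17\gamma^2$ throughout the phase. While this holds, (7) gives $\|p\|\le5\gamma\le G/4$ and $\|d\|\le6\gamma$.

*Case (A).* By (8) with $a=-g/(2L)$ and $b=0$, the potential drops by at least

$$\frac{\|g\|^2}{4LT}\ge100\gamma^2q^{-2/5}\ge\frac{\alpha\gamma^2}8.$$

Since $\psi\ge0$, this drop also shows that $\|g\|\le9\gamma q^{2/5}$. The leg therefore has length at most $5Rq^{-3/5}$.

The slope of $f$ along the leg lies in $[-\|g\|,-\|g\|/2]$. So each of its iterations satisfies (3) and

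$$f(x_{k+1})-f(\tilde x_{k+1})\le\tfrac13\tilde g_k^\top s_k<0. \tag{11}$$

*Case (B).* Here $\|g+d\|\le2G$. By (8) and (9), the change in $\psi$ is at most

$$-\alpha(g^\top d+\psi/2)+4\alpha^2G^2\le\alpha\left(\tfrac38\gamma^2-\tfrac12\psi\right).$$

*Case (C).* By (6), $\|s\|\le\Delta$ and $\frac12\le\beta\le1$. We have $-g^\top d\ge\gamma^2/4\ge\gamma\|d\|/24$, and hence $\|g\|\ge\gamma/24$. Every nonnegative combination $y$ of $d$ and $-g$ therefore satisfies $-g^\top y\ge\gamma\|y\|/24$.

The two moves $y=\beta\tau d$ and $y=s$ are such combinations. Their total length is at most $7\gamma\bar\tau$, so the gradient stays within $\gamma/48$ of $g$ along them. The derivative of $f$ in the direction $y$ thus stays between $\frac32g^\top y$ and $\frac12g^\top y$.

This proves (3) and (11), and shows that $f$ drops by at least $\tau_+\gamma^2/16$. Summing over the steps of type (C) taken so far,

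$$\sum\tau_+\le384R/\gamma. \tag{12}$$

Now apply (8) with $b=-\tau_+(g+d)/T$ and $a=\tau_+(d+b)$, noting that $\|b\|\le\gamma$. By (9), the terms linear in $\tau_+$ have a nonpositive sum. The remaining terms are at most

$$\frac{\tau_+^2}T\left(\frac{8G^2}T+25L\gamma^2\right)\le\frac{3225L\gamma^2\tau_+^2}T.$$

By (6) and (12), all steps of type (C) together raise $\psi$ by at most $\gamma^2/2$.

*The end of a phase.* A stop made with $\psi\ge\gamma^2$ lowers $\psi$ by at least $\alpha\gamma^2/8$. Any other stop leaves $\psi\le\frac32\gamma^2$. This closes the induction.

Since $M\alpha/8\ge17$ and $\psi\ge0$, some stop is of the second kind. Considering the last such stop shows that the phase ends with $\psi\le2\gamma^2$.

The next phase has $\gamma'=\gamma/2$ and $T'\ge T$. In its envelope, bound $f$ below by the tangent plane at $u$. This gives

$$\psi'(x,0)\le E+2\|p\|^2\le2\psi\le16\gamma'^2.$$

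For the first phase, the tangent plane at $x_0$ gives $\psi\le2\|g_0\|^2\le2\gamma^2$. Hence every phase starts as required. After the last phase, (10) gives $f-f^*\le5R\gamma\le\epsilon$.

*The ratio test.* By (11), the matrix

$$B_k=\mathrm{Id}-\frac{s_ks_k^\top}{\|s_k\|^2}+\frac{\tilde g_k\tilde g_k^\top}{|\tilde g_k^\top s_k|}$$

is positive definite, and $B_ks_k=-\tilde g_k$. So $s_k$ minimizes $m_k$, and $\tilde\rho_k\ge2/3$.

*The iteration count.* By (12), a phase has at most $384R/(\gamma\bar\tau)=O(q^{1/5}\sqrt{R/\Delta})$ steps with $\tau_+=\bar\tau$. Between two stops there are at most $12\gamma\bar\tau/\Delta=O(q^{-1/5}\sqrt{R/\Delta})$ steps with $\tau_+<\bar\tau$. Each leg costs $O(1+q^{-3/10}\sqrt{R/\Delta})$.

Since $M=O(q^{2/5})$, the phase costs $O(q^{1/5}\sqrt{R/\Delta})$ iterations. Summing over $q=1,2,4,\dots$ completes the proof. □

**Theorem 3.** *Let Assumptions 1 and 4 hold, with $\kappa\ge2$. For every $\Delta>0$, Algorithm 3 combined with bisection on $\ell$ is a capped method that reaches $f-f^*\le\epsilon$ within*
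$$O\!\left(\kappa^{1/8}\sqrt{R/\Delta}\,\log^3\kappa+\sqrt\kappa\,\log^4\kappa\right)$$
*iterations. If $\Delta\le R/\kappa^2$, the second term can be dropped.*

*Proof.* Let $\ell\ge f^*$. We show by induction on the depth that $(a,z)=P_K(y,\ell)$ is well defined and that, with $D=\|z-y\|$,

$$\{f\le\ell\}\subset H(y,z),\qquad f(a)\le\ell+LD^2/K,\qquad\|a-y\|\le2D. \tag{13}$$

We also find numbers $\Lambda(K)$ and $S(K)$ such that the call uses at most $\Lambda(K)$ legs, and the square roots of their lengths sum to at most $S(K)\sqrt D$. For $K=2$, convexity and Assumption 1 give (13), with $\Lambda=S=1$.

Let $K>2$ and $f(u)\le\ell$. The point $(1-\theta_i)a_{i-1}+\theta_iu$ has value at most $\ell_i$, so it lies in $H(y_i,p_i)$. This is equivalent to $u\in H(z_{i-1},\hat z_i)$. By induction on $i$, each projection exists and $u\in H(y,z_i)$, which is the first part of (13).

Put $\sigma_i=\|z_i-z_{i-1}\|$. Since $z_i$ lies in both half-spaces,

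$$\|z_i-y\|^2\ge\|z_{i-1}-y\|^2+\sigma_i^2,\qquad\|p_i-y_i\|=\theta_i\|\hat z_i-z_{i-1}\|\le\theta_i\sigma_i.$$

In particular, $\|z_i-y\|\le D$ and $\sum\sigma_i^2\le D^2$. The inner calls give

$$f(a_i)-\ell\le(1-\theta_i)(f(a_{i-1})-\ell)+L\theta_i^2\sigma_i^2/K'.$$

Multiplying by $i(i+1)$ and summing yields $f(a_I)-\ell\le4LD^2/(K'I^2)\le LD^2/K$.

The inner calls also give $\|a_i-y_i\|\le2\theta_i\sigma_i$, so

$$\|a_i-y\|\le(1-\theta_i)\|a_{i-1}-y\|+\theta_i(D+2\sigma_i).$$

Unrolling this recursion averages the numbers $D+2\sigma_j$ with weights $2j/(i(i+1))\le\theta_i$. By Cauchy–Schwarz, $\|a_i-y\|\le(1+2\sqrt{\theta_i})D$. Since $I\ge7$, this completes (13).

The same estimate shows that the leg to $y_i$ has length at most $4\theta_iD$. We have $\sum\sqrt{4\theta_i}\le6\sqrt I$. By Hölder's inequality,

$$\sum\sqrt{\theta_i\sigma_i}\le\Big(\sum\theta_i^{2/3}\Big)^{3/4}\sqrt D\le3.3\,I^{1/4}\sqrt D.$$

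We may therefore take

$$S(K)=6\sqrt I+3.3\,I^{1/4}S(K'),\qquad\Lambda(K)=I(1+\Lambda(K')).$$

Both are bounded for $K\le50^4$. For larger $K$ we have $I\le2.1K^{1/4}$, so

$$\frac{S(K)}{K^{1/8}}\le9+4\,\frac{S(\sqrt K)}{K^{1/16}},\qquad\frac{\Lambda(K)}{K^{1/2}}\le8\,\frac{\Lambda(\sqrt K)}{K^{1/4}}.$$

The depth is $\log_2\log_2K+O(1)$. Hence $S(K)=O(K^{1/8}\log^2K)$ and $\Lambda(K)=O(\sqrt K\log^3K)$.

Now call $P_{2\kappa}(x_0,\ell)$. If $\ell\ge f^*$, then $x^*\in H(x_0,z)$, so $D\le R$. The call then ends with $f(a)\le\ell+\epsilon/2$ within

$$N_1=\Lambda(2\kappa)+S(2\kappa)\sqrt{2R/\Delta}$$

iterations. For an arbitrary $\ell$, run the call for at most $N_1$ iterations. An undefined operation, an unfinished call or a larger final value proves that $\ell<f^*$. In every case the iterate is within $\Delta N_1^2$ of $x_0$, so one leg brings it back in $O(N_1)$ iterations.

Bisect the interval $[f(x_0)-LR^2/2,\ f(x_0)]$, moving the upper end after a success and the lower end after a failure. The lower end never exceeds $f^*$, and some iterate has value at most $\epsilon/2$ above the upper end. After $\lceil\log_2\kappa\rceil$ calls the interval has length at most $\epsilon/2$, which proves the theorem. □

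## 4 Lower bounds

We take $x_0=0$ and use the resisting-oracle technique of Nemirovski and Yudin [8]. The constraint (2) enters through the following lemma.

**Lemma 1.** *For every capped method and every unit vector $u$:*

*(a) the set $\mathcal R_k$ lies within distance $(k+1)\Delta$ of $x_k$;*

*(b) if $u$ is orthogonal to $x_j$ and $v_j$, then $|u^\top y|\le\Delta t^2$ for all $t\ge1$ and $y\in\mathcal R_{j+t-1}$;*

*(c) $\sum_{k<N}|u^\top(v_{k+1}-v_k)|\le10N\Delta$.*

*Proof.* Both $\|v_k\|$ and $|u^\top v_k|$ grow by at most $\Delta$ per iteration, which gives (a) and (b).

Summing $|u^\top v_{k+1}|\le|\beta_k||u^\top v_k|+\Delta$ gives $\sum_{k<N}(1-|\beta_k|)|u^\top v_k|\le N\Delta$. Part (c) follows from $v_{k+1}-v_k=s_k-(1-\beta_k)v_k$ and $1-\beta_k\le9(1-|\beta_k|)$. □

**Theorem 4.** *Let $\Delta\le\epsilon/L$, and let $L\delta/\epsilon^2$ exceed a sufficiently large absolute constant. In all sufficiently large dimensions, for every capped method there is a function satisfying Assumptions 1 and 2 such that $\|\nabla f\|>\epsilon$ on $\mathcal R_k$ for the first $\Omega(\delta L^{1/2}\epsilon^{-3/2}\Delta^{-1/2})$ iterations.*

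*Proof.* Carmon, Duchi, Hinder and Sidford [1, Section 4] construct, for each $\nu\ge1$, a function $\bar f$ on $\mathbb R^\nu$ with these properties:

- $\bar f(0)-\inf\bar f\le12\nu$;
- $\nabla\bar f$ is $L_0$-Lipschitz, for an absolute constant $L_0\ge2$;
- $\|\nabla\bar f(y)\|>1$ whenever $|y_\nu|<1$;
- if $|y_j|\le\frac12$ for all $j\ge i$, then $\bar f(y)=\bar f(y_1,\dots,y_i,0,\dots,0)$.

Set $r=L_0\epsilon/L$, $\nu=\lfloor\delta/(12\epsilon r)\rfloor$ and $J=\lfloor\sqrt{r/(2\Delta)}\rfloor$. For orthonormal $u_1,\dots,u_\nu$, the function

$$f(x)=\epsilon r\,\bar f(u_1^\top x/r,\dots,u_\nu^\top x/r)$$

satisfies Assumptions 1 and 2.

Choose $u_i$ at iteration $(i-1)J$, orthogonal to the earlier $u_j$ and to all iterates so far. For $(i-1)J\le k<iJ$, answer the method as if the arguments after the $i$-th were zero. By Lemma 1(b), $|u_j^\top y|\le r/2$ for all $y\in\mathcal R_k$ and $j\ge i$. The answers therefore agree with $f$, and $\|\nabla f\|>\epsilon$ on $\mathcal R_k$ for all $k<\nu J$. □

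For the convex case we smooth a maximum of affine functions, as in [4, 8], and we add a coupling term. Because of it, progress in the known coordinates raises the affine pieces not yet seen. A monotone method must then brake each time it meets a new piece.

**Theorem 5.** *Let $\kappa\ge2^{14}$ and $\Delta\le R/\kappa^2$, and let the dimension be sufficiently large. Suppose a capped method reaches $f-f^*\le\epsilon$ within $N$ iterations on every function satisfying Assumptions 1 and 4. Then*

*(a) $N=\Omega(\kappa^{1/8}\sqrt{R/\Delta})$;*

*(b) if the method is monotone, $N=\Omega(\kappa^{1/5}\sqrt{R/\Delta})$.*

*Proof.* Put $A=16$ for part (a) and $A=16\sqrt\nu$ for part (b), where $\nu\ge2$ is the largest integer with $128A\nu^2<\kappa$. Thus $\nu=\Theta(\kappa^{1/2})$ in (a) and $\nu=\Theta(\kappa^{2/5})$ in (b). Set

$$b=\frac R{8\nu^{3/2}},\qquad\mu=\frac bA.$$

If $N\Delta>\mu$, then $\sqrt{R/\Delta}\ge\kappa$ gives $N>16\sqrt{\nu R/\Delta}$, which suffices in both cases. So assume $N\Delta\le\mu$.

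*The function.* For orthonormal $u_1,\dots,u_\nu$, write $\xi_i=u_i^\top x$ and define

$$\ell_i(x)=-\xi_i+\frac1\nu\sum_{j<i}\xi_j-ib,\qquad h_i(x)=\max\{-2\nu b,\ \|x\|-R,\ \ell_1(x),\dots,\ell_i(x)\}.$$

These functions are convex and $\sqrt2$-Lipschitz. Let $h=h_\nu$ and

$$\bar h(x)=\min_y\left\{h(y)+\frac{\|x-y\|^2}{2\mu}\right\},\qquad f=L\mu\,\bar h.$$

Then $f$ is convex and satisfies Assumption 1. Moreover $h-\mu\le\bar h\le h$, and the minimizing $y$ is within $\sqrt2\mu$ of $x$. If $f(x)\le f(0)$, then $h(x)\le-b+\mu\le0$, so $\|x\|\le R$. Assumption 4 therefore holds.

The point $\sum_i2\nu b(1+1/\nu)^{i-1}u_i$ has norm at most $3R/4$, and $h=-2\nu b$ there. Hence $\min\bar h=-2\nu b$.

If $\xi_\nu=0$, the first index $i$ with $\xi_i\le0$ has $\ell_i\ge-\nu b$. At such a point,

$$f-f^*\ge\frac{L\mu\nu b}2=\frac{LR^2}{128A\nu^2}>\epsilon. \tag{14}$$

*The oracle.* Choose $u_1$ arbitrarily and set $t_1=0$. From time $t_i$, answer the method using $h_i$ in place of $h$. For $i<\nu$, let $t_{i+1}$ be the first $k\ge t_i$ at which

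$$\frac1\nu\sum_{j\le i}\xi_j(x_k)-(i+1)b\ge h_i(x_k)-8\mu. \tag{15}$$

At that time, before answering, choose $u_{i+1}$ orthogonal to the earlier $u_j$ and to all iterates so far. Vectors still unchosen at time $N$ are chosen in the same way.

For $t_i\le k<t_{i+1}$ and $j>i$, the failure of (15) gives $\ell_j(x_k)<h_i(x_k)-8\mu$. So $h=h_i$ within distance $(1+\sqrt2)\mu$ of $x_k$. By Lemma 1(a), the answers agree with $f$ on $\mathcal R_k$ for all $k<N$. By (14), the method can succeed only if $t_\nu<N$.

*Part (a).* Let $N_i=t_{i+1}-t_i$. Using $h_i\ge\ell_i$ in (15) gives $(1+1/\nu)\xi_i\ge b-8\mu$ at time $t_{i+1}$. Hence $\xi_i\ge b/4$ at that time, and Lemma 1(b) gives

$$N_i\ge\tfrac12\sqrt{b/\Delta}. \tag{16}$$

Summing over $i<\nu$ yields $N=\Omega(\nu^{1/4}\sqrt{R/\Delta})$.

*Part (b).* Let $X=\frac1\nu\sum_j\xi_j$ and $X_i=X(x_{t_i})$. At time $t_i$ we have $\xi_j=0$ for all $j\ge i$. Therefore

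$$\ell_i(x_{t_i})=X_i-ib,\qquad h(x_{t_i})\le X_i-ib+8\mu. \tag{17}$$

Monotonicity and $h-\mu\le\bar h\le h$ then give

$$h(x_k)\le X_i-ib+9\mu\qquad\text{for all }k\ge t_i. \tag{18}$$

We draw three consequences.

First, $X$ advances little in each stage. Applying (18) to $\ell_{i+1}$ at time $t_{i+1}$ gives

$$X_{i+1}-X_i\le b+9\mu\le2b. \tag{19}$$

Second, $X$ advances far in total. At time $t_\nu$, put $Z_j=\sum_{j\le l<\nu}\xi_l$. By (17), $\ell_j\le\ell_\nu+8\mu$ at that time, so

$$(1+1/\nu)Z_j\ge Z_{j+1}+(\nu-j)b/2\qquad(j<\nu).$$

Since $Z_\nu=0$ and $(1+1/\nu)^\nu\le e$, it follows that

$$X_\nu=\frac{Z_1}\nu\ge\frac{(\nu-1)b}{4e}\ge\frac{\nu b}{22}. \tag{20}$$

Third, $X$ must slow down in every stage. Let $t=\lceil\sqrt{\mu/\Delta}\rceil$. By $\Delta\le\mu$ and (16), $t\le2\sqrt{\mu/\Delta}\le N_i$. At time $t_i+t$, Lemma 1(b) gives $|\xi_j|\le4\mu$ for $j\ge i$. At that time, by (18),

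$$X=\ell_i+ib+\xi_i+\frac1\nu\sum_{j\ge i}\xi_j\le X_i+17\mu.$$

Write $V_k=X(v_k)$. We have shown that some $k\in(t_i,t_{i+1}]$ has $V_k\le17\mu/t\le17\sqrt{\mu\Delta}$. With $W_i=\sum_{t_i\le k<t_{i+1}}|V_{k+1}-V_k|$, it follows that

$$X_{i+1}-X_i\le N_i\big(17\sqrt{\mu\Delta}+W_i\big). \tag{21}$$

The linear functional $X$ has norm $\nu^{-1/2}$, so Lemma 1(c) gives $\sum W_i\le10N\Delta/\sqrt\nu$. Bound each increment $X_{i+1}-X_i$ by the geometric mean of (19) and (21), sum, and apply Cauchy–Schwarz. With (20) and $X_1=0$, we obtain

$$\left(\frac{\nu b}{22}\right)^2\le2bN\left(17\nu\sqrt{\mu\Delta}+\frac{10N\Delta}{\sqrt\nu}\right).$$

Substitute $\mu=b/(16\sqrt\nu)$ and write $N=\zeta\nu^{5/4}\sqrt{b/\Delta}$. The inequality becomes $1/484\le8.5\,\zeta+20\zeta^2$. So $\zeta$ is bounded below by an absolute constant, and $N=\Omega(\sqrt{\nu R/\Delta})$. □

**Discussion.** The table collects the worst-case orders in the small-cap regimes above. Its first row records only that, without momentum, an iteration moves at most $\Delta$.

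| Methods | Non-convex | Convex |
|---|---|---|
| No momentum | $\Omega(\delta\epsilon^{-1}\Delta^{-1})$ | $\Omega(R/\Delta)$ |
| Safeguarded, or merely monotone | $\Theta(\delta L^{1/2}\epsilon^{-3/2}\Delta^{-1/2})$ | $\Theta(\kappa^{1/5}\sqrt{R/\Delta})$ |
| All capped methods | $\Theta(\delta L^{1/2}\epsilon^{-3/2}\Delta^{-1/2})$ | $\tilde\Theta(\kappa^{1/8}\sqrt{R/\Delta})$ |

The upper bounds can be attained with function values and gradients alone. The lower bounds allow complete local information, so exact Hessians cannot improve any of these exponents.

**Limitations.** The lower bounds concern deterministic methods in high dimension, and a factor $\log^3\kappa$ separates Theorem 3 from Theorem 5(a). Theorem 1 relies on the added angle test, and we claim no upper bound for the unmodified method of [12]. Algorithms 2 and 3 need $L$, $R$ and $\epsilon$, have large constants, and have not been tested numerically. The matrices in Theorem 2 are built to produce prescribed steps and need not satisfy $\|B_k\|\le L$.

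## 5 Conclusion

Under a small radius cap, momentum changes the dependence of the iteration count on the cap from $\Delta^{-1}$ to $\Delta^{-1/2}$. On non-convex functions the Armijo and ratio tests cost only a constant factor. On convex functions they force repeated braking, which raises the optimal exponent of $\kappa$ from $1/8$ to $1/5$.

**Future work.** It remains to (i) decide whether the logarithms in Theorem 3 are needed, (ii) find the safeguarded complexity when $\Delta>R/\kappa^2$, and (iii) determine whether the exponent $1/5$ can be attained with exact-Hessian or BFGS models.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120. arXiv:1710.11606.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems 33, 2020. arXiv:2003.08078.

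[3] C. Gupta, S. Balakrishnan, and A. Ramdas, *Path length bounds for gradient descent and flow*, Journal of Machine Learning Research, 22 (2021).

[4] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, Journal of Complexity, 31 (2015), pp. 1–14.

[5] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[6] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Mathematical Programming, 149 (2015), pp. 1–45.

[7] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization, 23 (2013), pp. 1092–1125.

[8] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

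[9] Y. E. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Mathematics Doklady, 27 (1983), pp. 372–376.

[10] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Foundations of Computational Mathematics, 15 (2015), pp. 715–732.

[11] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Computational Mathematics and Mathematical Physics, 4 (1964), pp. 1–17.

[12] J. Saavedra and O. Dalmau, *A momentum trust-region algorithm for unconstrained optimization*, preprint, August 2026.
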